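\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tg}{\tilde g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ALG}{\texttt{FRUGAL}}

\title{Tight Convergence Rates for \ALG:\\ The Cost of Discarding Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizer states take up much of the memory used to train large models. \ALG\ reduces them by keeping momentum only in a subspace, which is replaced every $T$ steps, and taking state-free steps in the other directions. Its known guarantee with momentum $\beta$ needs a step size $\alpha=O((1-\beta)/L)$ and can lose a factor $1/(1-\beta)$ in the noise term. We determine the worst-case rate of \ALG\texttt{(SGDM, SGD)} on $L$-smooth nonconvex problems, up to numerical constants, for every $\beta$, every $T$ and every $\alpha\le 1/L$. For arbitrary subspaces chosen independently of the data, the rate is that of SGD multiplied by
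\[
1+\frac{1}{\sqrt{(1-\beta)T}}+\frac{L\alpha}{1-\beta}.
\]
Data-dependent subspaces add an error floor, whose order we also determine. Matching lower bounds hold at every horizon at which the upper bounds improve on the trivial guarantee at the starting point. They show that the published bound needs a correction, because its proof concerns a recursion that never discards momentum.
\end{abstract}

\section{Introduction}

The states of an optimizer can occupy more memory than the language model being trained. GaLore \citep{galore} and BAdam \citep{badam} shrink these states by working in a subspace that is periodically replaced. \ALG\ \citep{frugal} also updates the complement of this \emph{state-full} subspace, with a \emph{state-free} rule. Algorithm~\ref{alg:main} is the instance that combines SGD with momentum (SGDM) and plain SGD. With coordinate projections, it is Algorithm~2 of \citet{frugal}.

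\begin{algorithm}[h]
\caption{\ALG\texttt{(SGDM, SGD)} with orthogonal projections}\label{alg:main}
\textbf{Input:} $x^1\in\R^d$, $m^0=0$, $\beta\in[0,1)$, $\alpha>0$, orthogonal projections $P_k$, $Q_k=I-P_k$.
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE $\tg^k\leftarrow\nabla f_{\zeta^k}(x^k)$
\STATE $m^k\leftarrow\beta P_km^{k-1}+(1-\beta)\tg^k$
\STATE $u^k\leftarrow P_km^k+Q_k\tg^k$
\STATE $x^{k+1}\leftarrow x^k-\alpha u^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Delta$ bound the initial gap and $\sigma^2$ the gradient variance. For coordinate projections and $\alpha\le\frac{1-\beta}{L(4-\beta+\beta^2)}$, Theorem~5.2 of \citet{frugal} states that
\begin{equation}\label{eq:old}
\frac1K\sum_{k=1}^K\E\|\nabla f(x^k)\|^2
=O\Bigl(\frac{\Delta}{\alpha K}+L\alpha\sigma^2\Bigl(1+\frac{\hat p_{\max}(1-\bar p_{\min})\beta}{1-\beta}\Bigr)\Bigr).
\end{equation}
Here $\hat p_{\max}$ is the largest probability of selecting a coordinate, and $\bar p_{\min}$ is the time average of the smallest. For deterministic proper subsets, the noise term is $1/(1-\beta)$ times that of SGD, however rarely the subset changes.

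There is also a gap between the method and its analysis. Algorithm~\ref{alg:main} \emph{discards} the momentum that falls outside the new subspace. The proof of \eqref{eq:old}, like the later SGDM analysis of \citet{smrc}, treats a recursion that \emph{flushes} this momentum into the parameters. We determine the cost of discarding it.

\paragraph{Contributions.}
\begin{itemize}
\item We bound the error of Algorithm~\ref{alg:main} for arbitrary, possibly noncommuting, projections and all $\alpha\le1/L$ (Theorem~\ref{thm:upper}). For data-independent subspaces and the step sizes of \eqref{eq:old}, the noise factor $(1-\beta)^{-1}$ falls to at most order $(1-\beta)^{-1/2}$. It becomes a constant once $T\ge1/(1-\beta)$.
\item We cover data-dependent subspaces, including those computed from the current stochastic gradient. At fixed $\beta>0$, a period of order at least $K^{1/4}$ is necessary and sufficient to guarantee the $K^{-1/2}$ rate.
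\item We prove lower bounds that match in all parameters simultaneously (Theorem~\ref{thm:lower}). In particular, the first term of \eqref{eq:old} is too small for Algorithm~\ref{alg:main} by a factor of order $(1-\beta)^{-1/2}$ in the worst case.
\item We show that random subspaces, redrawn at each step with density bounded away from one, give the SGD rate with no dependence on $\beta$ in either the bound or the step size (Theorem~\ref{thm:random}).
\end{itemize}

\section{Related work}

\textbf{Subspace momentum with a residual step.}
\citet{sm} analyze a fixed subspace under sub-Gaussian noise. Their high-probability bound has leading term $\sigma\sqrt{L\Delta/((1-\beta)K)}$. \citet{smrc} obtain the SGD order in $K$ under bounded variance, with $\alpha\le(1-\beta)/(2\beta L)$. To allow history-dependent subspaces, they add a boundary correction that flushes the buffer. \citet{prefira} analyze an Adam-type method that projects the buffer onto the new subspace, following \citet{ldadam}. They allow projections computed from the current sample. They assume bounded stochastic gradients and $T\ge1/(L\alpha)$, and their constants depend on the momentum. We treat only SGDM, but need neither a correction step nor bounded gradients, and we find the exact order in $\beta$ and $T$.

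\textbf{Lower bounds.}
\citet{golore} show that noise-dependent projections can keep GaLore from converging, by hiding the true gradient. Algorithm~\ref{alg:main} uses the whole gradient, and its floor comes from the discarded buffer. The SGD rate of \citet{gl} is tight for SGD \citep{ds} and optimal among stochastic first-order methods \citep{arjevani}. We borrow two devices from \citet{ds}: noise in fresh orthogonal directions, and smooth interpolation with a known minimum.

\textbf{Analyses of momentum.}
The energy of the heavy-ball method \citep{polyak} is a classical tool. So are virtual iterates, used for SGDM by \citet{liu} and for error feedback by \citet{ef}. Writing correlated noise as a martingale difference plus a telescoping term goes back to \citet{gordin}. We apply the virtual iterate to the noise alone and the energy to the signal alone. We then recover the full gradient by testing against a slowly varying sequence.

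\section{Analysis and Motivation}

Throughout, $\delta=1-\beta$ and $\ell=L\alpha$.

\subsection{Discarding and flushing are different methods}

Appendix~E of \citet{frugal} analyzes their Algorithm~3, which is presented as equivalent to their Algorithm~2. It has the buffer of Algorithm~\ref{alg:main} and the update
\begin{equation}\label{eq:flush}
x^{k+1}=x^k-\alpha P_{k+1}m^k-\frac{\alpha}{\delta}Q_{k+1}m^k.
\end{equation}
The equivalence fails when the subspace changes. If $P_1=I$ and $P_2=0$, the first step is $-\alpha\delta\tg^1$ in Algorithm~\ref{alg:main} and $-\alpha\tg^1$ in \eqref{eq:flush}. \emph{Flushing preserves the total weight given to each gradient, while discarding makes it depend on later subspaces.}

\subsection{Two effects of discarding}

The following estimates are heuristic; Appendix~\ref{app:lower} makes them rigorous. Consider a coordinate with constant gradient $G$ that alternates between $N\ll1/\delta$ state-full steps and $T$ state-free steps. The buffer must be rebuilt in each cycle, so the average speed is about $\alpha G(\delta N^2+T)/(N+T)$. At $N\approx\sqrt{T/\delta}$, this is only $\alpha G\sqrt{\delta T}$.

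Now let $T\ge1/\delta$. The noise in the buffer represents a pending displacement of order $\alpha\beta\sigma/\sqrt\delta$. A rule that keeps this displacement only when it points uphill can cancel a gradient of size $\beta\sigma/(T\sqrt\delta)$. \emph{Frequent switching thus slows the method, and data-dependent switching can bias it.}

\section{Theoretical Results}

\subsection{Notation and Preliminaries}

Write $g^k=\nabla f(x^k)$ and $\xi^k=\tg^k-g^k$. Norms are Euclidean for vectors and spectral for matrices. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide numerical constants that depend on no parameter.

\begin{assumption}\label{ass}
The objective and the oracle satisfy the following.
\begin{enumerate}
\item \textbf{Smoothness:} $\nabla f$ is $L$-Lipschitz and $f(x^1)-\inf f\le\Delta$, where $L,\Delta>0$.
\item \textbf{Independence and unbiasedness:} the $\zeta^k$ are independent, and $\E\nabla f_{\zeta^k}(x)=\nabla f(x)$ for all $x$.
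\item \textbf{Bounded variance:} $\E\|\nabla f_{\zeta^k}(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\end{enumerate}
\end{assumption}

A selection $(P_k)$ has \emph{period} $T$ if a projection is chosen at the \emph{refresh steps} $1,1+T,1+2T,\dots$ and held in between. Every selection has period $1$. The rule may use a random seed independent of the samples. Let $\F_k$ be generated by the seed and $\zeta^1,\dots,\zeta^{k-1}$. We call the selection
\begin{itemize}
\item \emph{oblivious} if it depends only on the seed, as cyclic blocks and random projections do;
\item \emph{adaptive} if $P_k$ is $\F_k$-measurable;
\item \emph{same-sample} if $P_k$ is $\F_{k+1}$-measurable, as when it is computed from an SVD of $\tg^k$.
\end{itemize}
The error measure and the SGD rate are
\[
\cG_K=\frac1K\sum_{k=1}^K\E\|g^k\|^2,\qquad
\cE=\frac{\Delta}{\alpha K}+L\alpha\sigma^2 .
\]
Our bounds involve the quantities
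\[
\kappa_T=1+\frac1{\sqrt{\delta T}},\qquad
\kappa=\kappa_T+\frac{L\alpha}{\delta},\qquad
\Phi=\frac{\beta^2\delta\,\sigma^2}{(1+\delta T)^2}.
\]

\subsection{Convergence of Algorithm~\ref{alg:main}}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg:main} with $\beta\in[0,1)$, $\alpha\le1/L$ and a selection of period $T$. For every $K\ge1$:
\begin{enumerate}
\item[(a)] If the selection is oblivious, then $\cG_K\lesssim\kappa\,\cE$.
\item[(b)] If it is adaptive, or if it is same-sample and $T\ge\delta^{-1/2}$, then $\cG_K\lesssim\kappa\,(\cE+\Phi)$.
\end{enumerate}
\end{theorem}

The starting point already satisfies $\|g^1\|^2\le2L\Delta$. Below this level, both bounds are attained.

\begin{theorem}\label{thm:lower}
Fix any $L,\Delta>0$, $\sigma\ge0$, $\beta\in[0,1)$, $\alpha\in(0,1/L]$ and integers $T,K\ge1$. For each statement below, there are a problem satisfying Assumption~\ref{ass}, with i.i.d.\ additive noise, and a coordinate selection of period $T$ for which it holds.
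\begin{enumerate}
\item[(a)] The selection is deterministic and $\cG_K\gtrsim\min\{\kappa\,\cE,\ L\Delta\}$.
\item[(b)] The selection is adaptive and $\cG_K\gtrsim\min\{\kappa\,(\cE+\Phi),\ L\Delta\}$.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs. Since their noise is i.i.d.\ and additive, the hard problems also have fixed coordinate variances summing to $\sigma^2$, as in \citet{frugal}. We draw four consequences.

\textbf{Comparison with \eqref{eq:old}.}
The step sizes in \eqref{eq:old} satisfy $\ell\le\delta$. In this range, Theorem~\ref{thm:upper}(a) gives the SGD rate for every oblivious selection with $T\ge1/\delta$. This includes the values $\beta=0.9$ and $T=200$ used in the pre-training experiments of \citet{frugal}. For $T=1$, the sharp factor is $\delta^{-1/2}$, and it multiplies both terms of $\cE$.

\textbf{A correction to \eqref{eq:old}.}
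Take $\sigma=0$, $T=1$ and $K$ large in Theorem~\ref{thm:lower}(a). It follows that \eqref{eq:old} cannot hold for Algorithm~\ref{alg:main} with a constant independent of $\beta$. If \eqref{eq:old} is read as covering adaptive selection, it fails even at fixed $\beta>0$, because $\Phi$ depends on neither $\alpha$ nor $K$.

\textbf{Iteration complexity.}
Every step size satisfies
\[
\kappa\,\cE\ge\frac{L\Delta}{\delta K}+2\kappa_T\,\sigma\sqrt{\frac{L\Delta}{K}}.
\]
The choice $\alpha=\min\{\kappa_T\delta/(2L),\sqrt{\Delta/(L\sigma^2K)}\}$ is at most $1/L$ and attains this value up to a constant. Let $\varepsilon^2/(L\Delta)$ be below a small numerical constant. With the best constant step size in $(0,1/L]$, the number of iterations needed to guarantee $\cG_K\le\varepsilon^2$ for all oblivious selections of period $T$ is therefore
\[
\Theta\Bigl(\frac{L\Delta}{(1-\beta)\varepsilon^2}+\Bigl(1+\frac1{(1-\beta)T}\Bigr)\frac{L\Delta\sigma^2}{\varepsilon^4}\Bigr).
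\]
The second term improves on the tuned worst case of \eqref{eq:old} by a factor of order $\min\{T,1/\delta\}$. At $T=1$ the two agree, and no improvement is possible.

\textbf{The period for data-dependent subspaces.}
In the setting of part (b), accuracy of order $\varepsilon^2$ can be guaranteed exactly when $\kappa_T\Phi\lesssim\varepsilon^2$, and it then takes the same order of iterations. For $T\ge1/\delta$, this condition is
\[
T\gtrsim\frac{\beta\sigma}{\varepsilon\sqrt{1-\beta}}.
\]
With the other parameters fixed, the threshold is of order $K^{1/4}$. The condition $T\ge1/(L\alpha)$ that \citet{prefira} use for their method is of order $K^{1/2}$.

\subsection{Random subspaces and flushing}

The slowdown can be avoided by randomizing the subspace.

\begin{theorem}\label{thm:random}
In the setting of Theorem~\ref{thm:upper}(a), suppose that the projections of different periods are independent and that $p_{\min}I\preceq\E P_k\preceq p_{\max}I$. If $p_{\max}<1$, then
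\[
\cG_K\lesssim\frac{(1+L\alpha T)^2}{1-p_{\max}}\,\cE .
\]
If $T=1$, then also $\cG_K\lesssim\bigl(1+(1-p_{\min}+L\alpha)/\delta\bigr)\cE$.
\end{theorem}

Suppose that $p_{\max}\le1/2$. For $T=1$, we obtain $\cG_K\lesssim\cE$ for all $\beta$ and all $\alpha\le1/L$. For $\ell\le\delta$, we obtain it for every $T$: use Theorem~\ref{thm:random} if $T\le1/\delta$ and Theorem~\ref{thm:upper} otherwise.

If each coordinate is redrawn at every step with any probability $p$, and $\ell\le\delta$, our factor is $\min\{1/(1-p),\,1+(1-p)/\delta\}$. Up to a constant, it never exceeds the factor $1+p(1-p)\beta/\delta$ in \eqref{eq:old}.

For completeness, we also remove the extra factor from \eqref{eq:old} for the recursion to which its proof applies. The idea that flushing permits history-dependent subspaces appears in \citet{smrc}. We record explicit constants and show that flushing, unlike discarding, needs a step size of order $\delta/L$.

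\begin{proposition}\label{prop:flush}
Under Assumption~\ref{ass}, recursion \eqref{eq:flush} with any adaptive selection and $\alpha\le\frac{1-\beta}{(1+\beta)L}$ satisfies
\[
\cG_K\le\frac{2\Delta}{\alpha K}+(1+\beta)L\alpha\sigma^2.
\]
If $\alpha\ge25(1-\beta)/L$, it diverges on a noiseless $L$-smooth convex quadratic for some deterministic selection.
\end{proposition}

\section{Conclusion}

We have determined the worst-case rate of \ALG\texttt{(SGDM, SGD)} for step sizes up to $1/L$. It differs from the SGD rate in three ways. Rebuilding the buffer contributes the factor $((1-\beta)T)^{-1/2}$, oscillation at large step sizes contributes $L\alpha/(1-\beta)$, and data-dependent selection adds a floor. Each effect is attained by an explicit problem.

\appendix

\section{Convergence Theory}\label{app:upper}

In this appendix $\ell\le1$. For random sequences, put $\ip{w}{w'}_K=\sum_{k=1}^K\E\ip{w^k}{w'^k}$ and $\|w\|_K^2=\ip ww_K$. All second moments below are finite, by induction on $k$ and the linear growth of $\nabla f$.

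Split the buffer and the update into signal and noise, $m^k=a^k+n^k$ and $u^k=v^k+\eta^k$, where $a^0=n^0=0$ and
\begin{align*}
a^k&=\beta P_ka^{k-1}+\delta g^k, & v^k&=P_ka^k+Q_kg^k,\\
n^k&=\beta P_kn^{k-1}+\delta\xi^k, & \eta^k&=P_kn^k+Q_k\xi^k=\beta P_kn^{k-1}+(\delta I+\beta Q_k)\xi^k.
\end{align*}
Note that $P_ka^k=P_kv^k$ and $Q_ka^k=\delta Q_kv^k$, so $\|a^k\|\le\|v^k\|$. The recursion gives $g^k-v^k=\frac\beta\delta P_k(a^k-a^{k-1})$. With $P_0=P_1$, this reads
\begin{equation}\label{eq:switch}
g^k=v^k+\frac\beta\delta\bigl(P_ka^k-P_{k-1}a^{k-1}\bigr)+\frac\beta\delta(Q_k-Q_{k-1})a^{k-1}.
\end{equation}
The same identity holds with $(\xi,\eta,n)$ in place of $(g,v,a)$.

We also use an averaged iterate and its scaled lag,
\[
\bar x^1=x^1,\qquad \bar x^{k+1}=\bar x^k+\ell(x^k-\bar x^k),\qquad e^k=L(x^k-\bar x^k).
\]
Finally, let $\gamma=\beta/(2\delta)$ and
\[
B=K\cE,\qquad
D=\|v\|_K^2+\gamma\,\E\Bigl[\|a^K\|^2+\sum_{k=1}^K\|Q_ka^{k-1}\|^2\Bigr],\qquad
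R^2=B+2D+\|e\|_K^2.
\]
We first bound $R$, and then show that $\|g\|_K^2\lesssim\kappa R^2$.

\begin{lemma}\label{lem:signal}
For every selection, $\ip gv_K\ge\frac78D$.
\end{lemma}
\begin{proof}
On the range of $P_k$,
\begin{equation}\label{eq:energy}
\ip{P_kg^k}{P_ka^k}=\|P_ka^k\|^2+\gamma\bigl(\|P_ka^k\|^2-\|P_ka^{k-1}\|^2+\|P_k(a^k-a^{k-1})\|^2\bigr).
\end{equation}
On the complement, $\gamma\|Q_ka^k\|^2=\frac{\beta\delta}2\|Q_kg^k\|^2\le\frac18\|Q_kg^k\|^2$. Hence
\[
\ip{g^k}{v^k}\ge\tfrac78\|v^k\|^2+\gamma\bigl(\|a^k\|^2-\|a^{k-1}\|^2+\|Q_ka^{k-1}\|^2\bigr).
\]
Sum over $k$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:noise}
For all three kinds of selection,
\[
\E\|n^k\|^2\le3\delta\sigma^2,\qquad
\E\|n^K\|^2+\frac{\beta^2}2\sum_{k=1}^K\E\|Q_kn^{k-1}\|^2\le3K\delta^2\sigma^2.
\]
\end{lemma}
\begin{proof}
Expand
\[
\|n^k\|^2=\beta^2\|n^{k-1}\|^2-\beta^2\|Q_kn^{k-1}\|^2+2\beta\delta\ip{n^{k-1}-Q_kn^{k-1}}{\xi^k}+\delta^2\|\xi^k\|^2.
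\]
We have $\E\ip{n^{k-1}}{\xi^k}=0$ and $2\beta\delta|\ip{Q_kn^{k-1}}{\xi^k}|\le\frac{\beta^2}2\|Q_kn^{k-1}\|^2+2\delta^2\|\xi^k\|^2$. Thus
\[
\E\|n^k\|^2+\tfrac{\beta^2}2\E\|Q_kn^{k-1}\|^2\le\beta^2\E\|n^{k-1}\|^2+3\delta^2\sigma^2.
\]
Iterating gives the first claim, and summing gives the second.
\end{proof}

The next lemma turns a decomposition of the noise into a bound on $R$.

\begin{lemma}\label{lem:descent}
Suppose that $\eta^k=r^k-r^{k+1}+\chi^k+b^k$ for $k\le K$. Assume that $r^1=0$, that $r^k$ is $\F_k$-measurable, and that $\chi^k$ is $\F_{k+1}$-measurable with $\E[\chi^k\mid\F_k]=0$ and $\E\|\chi^k\|^2\le4\sigma^2$. Then
\[
R^2\lesssim B+\ell^2\|r\|_K^2+\|b\|_K^2+|\ip gb_K|.
\]
\end{lemma}
\begin{proof}
The point $y^k=x^k-\alpha r^k$ is $\F_k$-measurable. It satisfies $y^1=x^1$,
\[
y^{k+1}=y^k-\alpha(v^k+b^k+\chi^k),\qquad \|\nabla f(y^k)-g^k\|\le\ell\|r^k\|.
\]
Sum the smoothness inequality along $(y^k)$ and use $\E\ip{\nabla f(y^k)}{\chi^k}=0$ to obtain
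\[
\ip g{v+b}_K\le\frac\Delta\alpha+\ell\|r\|_K\|v+b\|_K+\frac\ell2\|v+b+\chi\|_K^2.
\]
Now $\|v+b+\chi\|_K^2\le\frac32D+6\|b\|_K^2+24K\sigma^2$. Lemma~\ref{lem:signal} and $\ell\le1$ give
\[
\tfrac18D\le12B+|\ip gb_K|+\ell\|r\|_K(\sqrt D+\|b\|_K)+3\|b\|_K^2.
\]
Young's inequality yields the claimed bound for $D$.

For the lag, $e^{k+1}=(1-\ell)e^k-\ell u^k$. Therefore $\hat e^k=e^k-\ell r^k$ satisfies $\hat e^1=0$ and
\[
\hat e^{k+1}=(1-\ell)\hat e^k-\ell(v^k+b^k+\ell r^k)-\ell\chi^k.
\]
The kernel $\ell(1-\ell)^t$, $t\ge0$, has sum $1$ and sum of squares at most $\ell$. Apply the convolution inequality to $v+b+\ell r$, and orthogonality of martingale differences to $\chi$. This gives
\[
\|e\|_K\le\sqrt D+\|b\|_K+2\ell\|r\|_K+2\sigma\sqrt{\ell K}.
\]
Since $\ell K\sigma^2\le B$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:R}
Let the selection be of any kind allowed in Theorem~\ref{thm:upper}.
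\begin{enumerate}
\item[(i)] If $\delta\le1/2$, then $R^2\lesssim B+K\delta\sigma^2$.
\item[(ii)] If $\ell\le2\delta$ and the selection is oblivious, then $R^2\lesssim B$.
\item[(iii)] If $\ell\le2\delta$ and $\delta T\ge1/2$, then $R^2\lesssim B+K\Phi+\sqrt{K\Phi}\,\|g\|_K$.
\end{enumerate}
\end{proposition}
\begin{proof}
We will twice spread a jump over its period. Let $\tau(k)$ be the last refresh step not after $k$. Suppose that $j^k$ is $\F_{k+1}$-measurable and vanishes outside refresh steps. Define
\[
\bar\jmath^{\,k}=j^{\tau(k)}/T,\qquad \hat\jmath^{\,k}=\sum_{i<k}(j^i-\bar\jmath^{\,i}).
\]
Then $\hat\jmath^{\,k}$ is $\F_k$-measurable. Complete periods contribute zero to it, so
\begin{equation}\label{eq:spread}
j^k=\bar\jmath^{\,k}+\hat\jmath^{\,k+1}-\hat\jmath^{\,k},\qquad \|\hat\jmath^{\,k+1}\|\le\|j^{\tau(k)}\|.
\end{equation}

\emph{(i)} Put $A=K\delta\sigma^2$ and $b_0^k=\beta P_kn^{k-1}=n^k-\delta\xi^k$. Lemma~\ref{lem:noise} gives $\|b_0\|_K^2\le3A$. Since $\delta g^k=a^k-\beta P_ka^{k-1}$,
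\[
\delta\ip{g^k}{b_0^k}=\ip{a^k}{n^k}-\delta\ip{a^k}{\xi^k}-\beta^2\ip{P_ka^{k-1}}{n^{k-1}}.
\]
The vector $a^k+\beta Q_ka^{k-1}=\beta a^{k-1}+\delta g^k$ is $\F_k$-measurable. Hence $\E\ip{a^k}{\xi^k}=-\beta\E\ip{Q_ka^{k-1}}{\xi^k}$, and summation gives
\[
\delta\ip g{b_0}_K=\E\ip{a^K}{n^K}+\sum_{k=1}^K\E\Bigl[\ip{Q_ka^{k-1}}{Q_kn^{k-1}+\beta\delta\xi^k}+(1-\beta^2)\ip{P_ka^{k-1}}{n^{k-1}}\Bigr].
\]
As $\beta\ge1/2$, we have $\E[\|a^K\|^2+\sum_k\|Q_ka^{k-1}\|^2]\le4\delta D$. Also $\|a\|_K^2\le D$. By Cauchy--Schwarz and Lemma~\ref{lem:noise},
\[
\delta|\ip g{b_0}_K|\lesssim\sqrt{\delta D}\sqrt{K\delta^2\sigma^2}+\delta\sqrt{DA},
\qquad\text{so}\qquad |\ip g{b_0}_K|\lesssim R\sqrt A.
\]

For an adaptive (in particular, an oblivious) selection, apply Lemma~\ref{lem:descent} with $r=0$, $b=b_0$ and $\chi^k=(\delta I+\beta Q_k)\xi^k$.

For a same-sample selection, keep this $\chi^k$ outside refresh steps, where $P_k$ is $\F_k$-measurable. At refresh steps, take $\chi^k=\delta\xi^k$ and $j^k=\beta Q_k\xi^k$. By \eqref{eq:spread}, the lemma applies with $r=-\hat\jmath$ and $b=b_0+\bar\jmath$. Here $\ell^2\|r\|_K^2\le\ell^2K\sigma^2\le B$ and $\|\bar\jmath\|_K^2\le K\sigma^2/T^2\le A$. Since $\bar\jmath^{\,k}$ lies in the range of $Q_k$, we have $|\ip g{\bar\jmath}_K|=|\ip v{\bar\jmath}_K|\le R\sqrt A$.

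In both cases $R^2\lesssim B+A+R\sqrt A$, which proves (i).

\emph{(ii)} Define matrices backwards by $H_{K+1}=0$ and $H_k=\beta(I+H_{k+1})P_k$. They are $\F_1$-measurable, and $\|H_k\|\le\beta/\delta$ by induction. With $r^k=H_kn^{k-1}$,
\[
\eta^k+r^{k+1}=r^k+\chi^k,\qquad \chi^k=(\delta I+\beta Q_k+\delta H_{k+1})\xi^k.
\]
The matrix multiplying $\xi^k$ has norm at most $2$. Moreover, $\ell^2\|r\|_K^2\le3\ell^2K\sigma^2/\delta\le6B$. Apply Lemma~\ref{lem:descent} with $b=0$.

\emph{(iii)} Let $j^k=\frac\beta\delta(Q_k-Q_{k-1})n^{k-1}$. A difference of orthogonal projections has norm at most $1$, so $\E\|j^k\|^2\le3\beta^2\sigma^2/\delta$. By \eqref{eq:spread} and the noise version of \eqref{eq:switch}, Lemma~\ref{lem:descent} applies with
\[
r^k=\frac\beta\delta P_{k-1}n^{k-1}+\hat\jmath^{\,k},\qquad\chi^k=\xi^k,\qquad b^k=-\bar\jmath^{\,k}.
\]
We have $\ell^2\|r\|_K^2\le12\ell^2K\sigma^2/\delta\le24B$. Since $1+\delta T\le3\delta T$, we also have $\|b\|_K^2\le3K\beta^2\sigma^2/(\delta T^2)\le27K\Phi$. Bound $|\ip gb_K|$ by Cauchy--Schwarz.
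\end{proof}

The quantity $R$ controls the updates, which can be much smaller than the gradients. The next proposition bounds this discrepancy.

\begin{proposition}\label{prop:observe}
For every selection of period $T$, $\|g\|_K^2\lesssim\kappa R^2$.
\end{proposition}
\begin{proof}
Let $s^k=\nabla f(\bar x^k)$ and $X=\|s\|_K$. Smoothness and $Q_kg^k=Q_kv^k$ give
\begin{equation}\label{eq:s}
\|s-g\|_K\le R,\qquad \|Qs\|_K\le2R,\qquad \|s^{k+1}-s^k\|\le\ell\|e^k\|,\qquad\|s^1\|^2\le2L\Delta\le2\ell R^2,
\end{equation}
where $Qs$ denotes the sequence $(Q_ks^k)$. Let $S$ be the set of refresh steps in $\{2,\dots,K\}$, and put
\[
Z=\E\Bigl[\|s^K\|^2+\sum_{k\in S}\|Q_ks^k\|^2\Bigr].
\]
The last term of \eqref{eq:switch} vanishes outside $S$. Pair \eqref{eq:switch} with $s^k$ and sum by parts:
\begin{align*}
\ip gs_K={}&\ip vs_K-\beta\sum_{k\in S}\E\ip{Q_{k-1}v^{k-1}}{s^k}-\frac\beta\delta\sum_{k<K}\E\ip{P_kv^k}{s^{k+1}-s^k}\\
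&+\frac\beta\delta\,\E\Bigl[\ip{P_Ka^K}{s^K}+\sum_{k\in S}\ip{Q_ka^{k-1}}{Q_ks^k}\Bigr].
\end{align*}
By Cauchy--Schwarz, the four terms are at most $RX$, $RX$, $\ell R^2/\delta$ and $R\sqrt{Z/\delta}$. Since $X^2\le\ip gs_K+RX$,
\begin{equation}\label{eq:X}
X^2\le3RX+\frac\ell\delta R^2+R\sqrt{Z/\delta}.
\end{equation}

To bound $Z$, let $V_k=(\|s^k\|+\|s^{k+1}\|)\|s^{k+1}-s^k\|$. Then $\E\sum_{k<K}V_k\le2\ell RX$. For any orthogonal projection $\Pi$, we have $\bigl|\|\Pi s^{k+1}\|^2-\|\Pi s^k\|^2\bigr|\le V_k$. Taking $\Pi=I$ gives
\begin{equation}\label{eq:max}
\E\max_{k\le K}\|s^k\|^2\le2\ell R^2+2\ell RX.
\end{equation}
If $k\in S$ and $k+T-1\le K$, take $\Pi=Q_k$ and average over the period:
\[
\|Q_ks^k\|^2\le\frac1T\sum_{i=k}^{k+T-1}\|Q_is^i\|^2+\sum_{i=k}^{k+T-2}V_i.
\]
At most one element of $S$ begins an incomplete period. Use \eqref{eq:max} for that element and for $s^K$. Altogether,
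\[
Z\le4R^2/T+4\ell R^2+6\ell RX.
\]
With $t=X/R$, inequality \eqref{eq:X} now gives
\[
t^2\le3t+\frac\ell\delta+\frac2{\sqrt{\delta T}}+\sqrt{\frac\ell\delta(4+6t)}
\le6t+2+\frac{3\ell}{2\delta}+\frac2{\sqrt{\delta T}}\le6t+2\kappa.
\]
Thus $t^2\le36+4\kappa$. Finally, $\|g\|_K\le(t+1)R$.
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg:main}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) If $\ell>2\delta$, then $\delta<1/2$ and $K\delta\sigma^2\le B$, so Proposition~\ref{prop:R}(i) gives $R^2\lesssim B$. If $\ell\le2\delta$, part (ii) gives the same bound. Apply Proposition~\ref{prop:observe} and divide by $K$.

(b) If $\ell>2\delta$, then again $R^2\lesssim B$. If $\delta T<1/2$, then $\delta<1/2$ and $\delta\sigma^2\le9\Phi$, so part (i) gives $R^2\lesssim B+K\Phi$. Proposition~\ref{prop:observe} completes both cases. In the remaining case, part (iii) applies and $\kappa\le5$. Hence
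\[
\|g\|_K^2\lesssim B+K\Phi+\sqrt{K\Phi}\,\|g\|_K,
\]
which implies $\|g\|_K^2\lesssim B+K\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
As above, $R^2\lesssim B$. Let $\hat s^k=s^{\tau(k)}$. This vector depends only on the samples and projections of earlier periods, so it is independent of $P_k$. By \eqref{eq:s}, $\|s-\hat s\|_K\le T\ell R$. Therefore
\[
\sqrt{1-p_{\max}}\,\|\hat s\|_K\le\|Q\hat s\|_K\le(2+T\ell)R,
\qquad \|g\|_K\le\|\hat s\|_K+(1+T\ell)R.
\]
This proves the first bound.

If $T=1$, independence and \eqref{eq:max} give $Z\le(1-p_{\min})X^2+2\ell R^2+2\ell RX$. Then \eqref{eq:X} gives
\[
t^2\le\bigl(4+\sqrt{(1-p_{\min})/\delta}\bigr)t+1+\frac{3\ell}{2\delta},
\]
and the second bound follows.
\end{proof}

\subsection{Convergence of the flushed recursion}

\begin{proof}[Proof of Proposition~\ref{prop:flush}]
Put $o^k=\frac{\alpha\beta}\delta P_km^{k-1}$ and $z^k=x^k-o^k$. Both are $\F_k$-measurable, and \eqref{eq:flush} gives
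\[
z^{k+1}=z^k-\alpha\tg^k,\qquad o^{k+1}=\beta P_{k+1}(o^k+\alpha\tg^k).
\]
Let $U^k=f(z^k)+\frac L{2\beta}\|o^k\|^2$, $p=\|o^k\|$ and $q=\alpha\|g^k\|$. If $\beta=0$, then $o^k=0$ and we omit the terms with $1/\beta$. Smoothness yields
\begin{align*}
\E[U^{k+1}\mid\F_k]-U^k
&\le-\alpha\|g^k\|^2+Lpq+\frac L2(q^2+\alpha^2\sigma^2)+\frac{L\beta}2\bigl((p+q)^2+\alpha^2\sigma^2\bigr)-\frac{Lp^2}{2\beta}\\
&=-\alpha\|g^k\|^2+\frac{L(1+\beta)}2\Bigl((p+q)^2-\frac{p^2}\beta+\alpha^2\sigma^2\Bigr).
\end{align*}
Since $(p+q)^2\le p^2/\beta+q^2/\delta$, this is at most $-\frac\alpha2\|g^k\|^2+\frac{1+\beta}2L\alpha^2\sigma^2$. Summing proves the bound.

For divergence, take $f(x)=25\delta x^2/(2\alpha)$, $x^1=1$ and $N=\lceil1/(5\delta)\rceil$. Let $P_k=0$ if $k\equiv1\pmod N$, and $P_k=1$ otherwise. Note that $25\delta^2(N-1)^2\le1$. By induction,
\[
1\ge x^k\ge1-25\delta^2k(k-1)/2\ge0\qquad(k\le N).
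\]
Using $N^2-1\le3(N-1)^2$, we get $\sum_{k\le N}x^k\ge N(1-25\delta^2(N^2-1)/6)\ge N/2$. Thus
\[
x^{N+1}=z^{N+1}=1-25\delta\sum_{k\le N}x^k\le-3/2.
\]
No momentum is carried into step $N+1$. By linearity, each block of $N$ steps multiplies $|x|$ by at least $3/2$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We first build slow trajectories on functions that are unbounded below. The next lemma, a form of the bounded interpolation theorem of \citet{ds}, then supplies a minimum.

\begin{lemma}\label{lem:truncate}
Let $F$ be $L$-smooth and let $\mathcal Y$ be a nonempty finite set. There is an $L$-smooth $f$ with the same values and gradients as $F$ on $\mathcal Y$ and with
\[
\min f=c_*:=\min_{y\in\mathcal Y}\bigl(F(y)-\|\nabla F(y)\|^2/(2L)\bigr).
\]
\end{lemma}
\begin{proof}
Let $w(x)=\frac L2\|x\|^2$ and $q_y(x)=F(y)+\ip{\nabla F(y)}{x-y}+\frac L2\|x-y\|^2$. Let $H$ be the closed convex envelope of $w+\min_yq_y$. Its conjugate $\max_y(w+q_y)^*$ is $\frac1{2L}$-strongly convex. So $H$ is convex and $2L$-smooth, and $f=H-w$ is $L$-smooth.

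Both $F+w$ and $c_*+w$ are convex minorants of $w+\min_yq_y$. Hence $\max\{F,c_*\}\le f\le\min_yq_y$. The claims follow, because $q_y$ touches $F$ at $y$ and $\min_x\min_yq_y(x)=c_*$.
\end{proof}

\begin{lemma}\label{lem:slow}
There is a numerical constant $C_0$ with the following property. For every $G>0$, there are an $L$-smooth $h:\R\to\R$ and a deterministic selection of period $T$ whose noiseless iterates satisfy, for all $k\ge1$,
\[
\frac1k\sum_{i=1}^kh'(x^i)^2\ge\frac{G^2}4,\qquad
h(x^1)-h(x^k)+\frac{h'(x^k)^2}{2L}\le C_0G^2\Bigl(\frac1L+\frac{\alpha(k-1)}\kappa\Bigr).
\]
\end{lemma}
\begin{proof}
We prove the claim with $\kappa$ replaced by $1$, by $(\delta T)^{-1/2}$ when $\delta T\le1$, and by $\ell/\delta$ when $\ell/\delta\ge2\cdot10^4$. The largest available value is within a numerical factor of $\kappa$.

\emph{The value $1$.} Take $h(x)=Gx$ and $P_k=0$.

\emph{The value $(\delta T)^{-1/2}$.} Take $h(x)=Gx$ and
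\begin{equation}\label{eq:N}
N=T\lceil(\delta T)^{-1/2}\rceil.
\end{equation}
Then $\sqrt{T/\delta}\le N\le2\sqrt{T/\delta}$. Repeat a cycle of $N$ state-full steps followed by $T$ state-free steps. A state-free step sets the buffer to $\delta G$, and each later step adds at most $\delta G$. So on state-full steps, $u^k\le(N+1)\delta G\le4\sqrt{\delta T}\,G$. In any initial segment, the fraction of state-free steps is at most $T/N\le\sqrt{\delta T}$. Therefore $h(x^1)-h(x^k)\le5\sqrt{\delta T}\,\alpha G^2(k-1)$.

\emph{The value $\ell/\delta$.} Take $P_k=1$. We prescribe an oscillating buffer and construct $h$ from it. Put
\[
\lambda=\sqrt{2\delta/\ell}\le0.01,\qquad \omega=\delta/\lambda=\lambda\ell/2\le0.005,
\]
and
\[
\phi(t)=\begin{cases}(1-\beta^{t/\omega})/\lambda,&0\le t\le2,\\ \phi(2)+\phi'(2)\sin(t-2),&t\ge2.\end{cases}
\]
On $[0,2]$, we have $\phi'(t)=\frac{-\ln\beta}{\delta}\beta^{t/\omega}\in[0.9,1.1]$. It follows that $0<\phi\le3.3$ on $(0,\infty)$ and $\phi\ge0.7$ on $[1,\infty)$. Also $|\phi'|\le1.1$, and $\phi'$ is $1.1$-Lipschitz. Define $x^1=0$, $m^k=\lambda G\phi(\omega k)$, $x^{k+1}=x^k-\alpha m^k$, and
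\[
g^k=\frac{m^k-\beta m^{k-1}}\delta
=G\Bigl(\frac{\phi(\omega k)-\phi(\omega k-\omega)}\omega+\lambda\phi(\omega k-\omega)\Bigr).
\]
If $\omega(k+1)\le2$, then $g^{k+1}=g^k=G$. Otherwise $\omega k\ge1$, and
\[
|g^{k+1}-g^k|\le1.1(1+\lambda)\omega G\le0.7\lambda\ell G\le\ell m^k=L|x^{k+1}-x^k|.
\]
The points $x^k$ decrease strictly to $-\infty$. Let $h'$ interpolate the pairs $(x^k,g^k)$ linearly and be constant on $[0,\infty)$. Then $h$ is $L$-smooth, and Algorithm~\ref{alg:main} generates this trajectory.

For $t\in[\omega k-\omega,\omega k]$, we have $|g^k/G-\phi'(t)|\le1.1\omega+3.3\lambda\le0.04$. In particular, $|g^k|\le1.2G$. Since $\int_0^t\cos^2\ge t/2-1/4$, we have $\int_0^t(\phi')^2\ge0.81\,t/2$ for every $t\ge0$. By the triangle inequality in $L^2$, the root mean square of $g^1,\dots,g^k$ is at least $(0.63-0.04)G\ge G/2$.

Finally, smoothness gives $h(x^i)-h(x^{i+1})\le\alpha g^im^i+\frac\alpha2(m^i)^2$. By \eqref{eq:energy},
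\[
h(x^1)-h(x^k)\le\alpha\sum_{i<k}\Bigl(\tfrac32(m^i)^2+\gamma(m^i-m^{i-1})^2\Bigr)+\alpha\gamma(m^{k-1})^2
\lesssim\alpha\lambda^2G^2(k-1)+\frac{G^2}L.
\]
Here we used $\gamma\omega^2\le1$ and $\alpha\gamma\lambda^2\le1/L$. As $\lambda^2=2\delta/\ell$, this is the required bound.
\end{proof}

\subsection{Deterministic selection}

We add state-free coordinates in which the noise raises the objective at a steady rate. This increase offsets the slow descent of Lemma~\ref{lem:slow}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Apply Lemma~\ref{lem:slow} with $G^2=\min\{\kappa\cE,L\Delta\}/(5C_0)$. For $k\le K$,
\begin{equation}\label{eq:budget}
h(x^1)-h(x^k)+\frac{h'(x^k)^2}{2L}\le\frac{2\Delta}5+\frac{(k-1)L\alpha^2\sigma^2}5.
\end{equation}
If $\sigma=0$, Lemma~\ref{lem:truncate} with $\mathcal Y=\{x^1,\dots,x^K\}$ completes the proof.

Let $\sigma>0$, and put $M=K^2$. On $\R\times\R^M$, define
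\[
F(x,y)=h(x)+\sum_{i=1}^M\psi(y_i),\qquad
\psi(t)=\frac{L\alpha^2\sigma^2}{\pi^2}\Bigl(1-\cos\frac{\pi t}{\alpha\sigma}\Bigr).
\]
This function is $L$-smooth. Moreover, $\psi(0)=\psi'(0)=\psi'(\pm\alpha\sigma)=0$ and $\psi(\pm\alpha\sigma)\ge L\alpha^2\sigma^2/5$.

Start at $y^1=0$ and keep all $y$-coordinates state-free. At each step, the oracle adds $\pm\sigma$, with a fair sign, to one uniformly chosen $y$-coordinate. With probability at least $1/2$, the first $K-1$ chosen coordinates are distinct. On this event, for $k\le K$, the vector $y^k$ has $k-1$ entries equal to $\pm\alpha\sigma$ and all other entries zero. Thus $\nabla_yF(x^k,y^k)=0$, and \eqref{eq:budget} gives
\[
F(x^k,y^k)-\frac{\|\nabla F(x^k,y^k)\|^2}{2L}\ge F(x^1,0)-\Delta.
\]

Let $\mathcal Y$ be the finite set of all points reachable on this event by time $K$. Lemma~\ref{lem:truncate} gives an $L$-smooth $f$ with initial gap at most $\Delta$. On the event, the runs on $f$ and $F$ coincide. Hence $\cG_K\ge G^2/8$.
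\end{proof}

\subsection{Adaptive selection}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
If $\ell\ge\delta$ or $\Phi=0$, then $\Phi\le\cE$ and part (a) suffices. Otherwise $\kappa\le2\kappa_T$. In view of part (a), it remains to find a problem with $\cG_K\gtrsim\min\{\kappa_T\Phi,L\Delta\}$.

\emph{Construction.} Consider $h(x)=Gx$ with $x^1=0$ and i.i.d.\ noise $\xi^k\sim\mathcal N(0,\sigma^2)$. We choose $G$ below and use the splitting of Appendix~\ref{app:upper}. Define $N$ by \eqref{eq:N}, now for any value of $\delta T$. Repeat a cycle of four blocks:
\begin{enumerate}
\item $T$ state-free steps;
\item $N$ state-full steps, after which the noise buffer $n$ has some value $\nu$;
\item $T$ steps that are state-full if $\nu<0$ and state-free otherwise;
\item $N$ state-full steps.
\end{enumerate}
This selection is adaptive and has period $T$. Let $N'=2(N+T)\le4N$ be the cycle length, and let $\theta=\min\{1,\delta N'\}$. Then $N'\theta\le64T$, because $N=T$ if $\delta T\ge1$ and $N\le2\sqrt{T/\delta}$ otherwise. Since $0\le a^k\le\theta G$, the signal updates $v^k$ are nonnegative and sum to at most $66TG$ in each cycle.

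Let $Y_c$ be the sum of $\eta^k$ over cycle $c$, and let $Y_c^*$ be the largest absolute partial sum within that cycle. The first step of each cycle overwrites the buffer. So the pairs $(Y_c,Y_c^*)$ are i.i.d., and their law does not depend on $G$.

\emph{Drift.} The variable $\nu$ is centered Gaussian with variance $\delta^2\sigma^2\sum_{t=0}^N\beta^{2t}$. The first two blocks contribute zero to $\E Y_1$. Conditioning on them gives
\[
\E Y_1=\E[\nu\mathbf 1_{\nu<0}]\sum_{t=1}^{N+T}\beta^t.
\]
Put $\mu=-\E Y_1/2$ and $w=\min\{N,1/\delta\}$. Since $\beta^{2t}\ge1/2$ for integers $0\le t\le1/(4\delta)$, we obtain $\mu\gtrsim\beta\delta\sigma w^{3/2}$.

If $\delta T\ge1$, then $w=1/\delta$ and $\mu^2\gtrsim\beta^2\sigma^2/\delta$. If $\delta T<1$, then $w\ge\sqrt{T/\delta}$ and $\mu^2\gtrsim\beta^2\sigma^2\delta^{1/2}T^{3/2}$. In both cases,
\begin{equation}\label{eq:drift}
\mu^2\gtrsim T^2\kappa_T\Phi.
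\end{equation}

\emph{Fluctuations.} We claim that $\varsigma^2:=\E(Y_1^*)^2\lesssim T\sigma^2$. It suffices to check this for each of the two deterministic versions of the cycle, since $Y_1^*$ always equals one of the two resulting maxima. Each version has at most two state-free stretches and two state-full stretches.

On a state-free stretch, the bound is Doob's inequality. On a state-full stretch following the state-free step $k_0$, put $\Sigma_t=\sum_{k=k_0}^t\xi^k$. Then
\[
\Bigl|\sum_{k=k_0+1}^t\eta^k\Bigr|
=\Bigl|\delta\sum_{i=0}^{t-k_0}\beta^i\Sigma_{t-i}-\delta\Sigma_{k_0}\Bigr|
\le2\theta\max_{k_0\le i\le t}|\Sigma_i|.
\]
By Doob's inequality, the maximum over the stretch has second moment at most $16\theta^2N'\sigma^2\lesssim T\sigma^2$. This proves the claim.

\emph{Confinement.} Choose $G=\min\{\mu/(66T),\sqrt{L\Delta}\}$. Let $W_c=\sum_{i\le c}(Y_i+2\mu)$, which is a martingale. For $k$ in cycle $c$,
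\begin{equation}\label{eq:walk}
\sum_{i\le k}u^i\le\mu-(c-1)\mu+W_{c-1}+Y_c^*.
\end{equation}
For every integer $C\ge1$, Doob's inequality gives $\E\max_{c\le C}(|W_{c-1}|+Y_c^*)^2\le10C\varsigma^2$. Put $J=\lceil80\varsigma^2/\mu^2\rceil$, and group the cycles into the ranges $(2^i-1)J<c\le(2^{i+1}-1)J$ for $i\ge0$. Markov's inequality gives
\[
\Pr\bigl[\exists c:\ W_{c-1}+Y_c^*>(J+c-1)\mu\bigr]
\le\sum_{i\ge0}\frac{10\cdot2^{i+1}J\varsigma^2}{4^iJ^2\mu^2}=\frac{40\varsigma^2}{J\mu^2}\le\frac12.
\]
Outside this event, \eqref{eq:walk} is at most $(J+1)\mu\le81\varsigma^2/\mu$ for all $k$, where we used $\varsigma^2\ge4\mu^2$. So, for a numerical constant $C_1$ and with probability at least $1/2$,
\[
h(x^k)\ge-81\alpha G\varsigma^2/\mu\ge-C_1\alpha\sigma^2\qquad\text{for all }k.
\]

If $C_1\alpha\sigma^2>\Delta/2$, then $\cE\gtrsim L\Delta$ and part (a) already gives $\cG_K\gtrsim L\Delta$. Otherwise, let $f=h$ on $[-\Delta/(2G),\infty)$, and continue it to the left by the tangent parabola of curvature $L$. Its initial gap is $\Delta/2+G^2/(2L)\le\Delta$. With probability at least $1/2$, the iterates never leave the region where $f=h$. By \eqref{eq:drift},
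\[
\cG_K\ge G^2/2\gtrsim\min\{\kappa_T\Phi,L\Delta\}.\qedhere
\]
\end{proof}

\section{Limitations}

The results concern SGDM combined with SGD. They do not cover the AdamW and signSGD combination used in the experiments of \citet{frugal}, nor same-sample selection with $T<(1-\beta)^{-1/2}$. The lower bounds are worst-case over problems and selections, so a particular rule such as SVD may do better. The noisy problem in Theorem~\ref{thm:lower}(a) has a dimension that grows with $K$. We have not optimized the numerical constants, and we do not claim that Theorem~\ref{thm:random} is tight in $T$ or in the selection probabilities.

\end{document}
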